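# The Adaptivity Gap of Target Profit Maximization Is Four for One Batch and Three for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a social network and a target set $T$ of nonnegative expected profit, target profit maximization (TPM) selects seeds from $T$ to maximize influence spread minus seeding cost. An optimal adaptive policy may wait for feedback after every seed, whereas a campaign can afford only a few batches. We determine what this restriction costs under the independent cascade model, on arbitrary graphs and with arbitrary nonnegative costs. One batch always suffices for $1/4$ of the optimal adaptive profit, two batches suffice for $1/3$, and both constants are best possible. The two-batch policy is efficient and needs only one collection of reverse reachable sets. For every $r\ge2$, the worst-case gap of $r$ batches lies between $2+2/r$ and $1+\sqrt{2r/(r-1)}$. It equals $2+2/r$ when no seed costs more than the revenue of one adoption. Exceeding one half of the optimum by a constant can require polynomially many batches. We also show that the $1/3$ guarantee previously claimed for adaptive double greedy does not hold.

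## I. Introduction

A company that promotes a product through a social network pays some users to start cascades and earns revenue from the users that those cascades reach. Huang, Tang, Xiao, Sun and Lim [1] formulated this task as *adaptive target profit maximization*. Seeds come from a target set $T$ whose expected profit is nonnegative, and each decision may use the outcomes of earlier cascades. Their motivation was that feedback should increase profit, and their experiments found typical gains of 10–15%.

Feedback takes time, since each cascade must end before it can be observed. This raises two questions. How much can feedback be worth? How much of that worth remains when the seeds must be chosen in only $r$ batches?

Known adaptivity bounds do not answer them. Profit is a difference, so a constant-factor loss in spread can erase it entirely. Without the condition on $T$, the ratio between adaptive and nonadaptive profit is unbounded [4]. Moreover, different seeds share edges, so their cascades are dependent. For influence maximization, this dependence provably increases the adaptivity gap, and the best published upper bound on $n$-node graphs is $O(\log n/\log\log n)$ [5].

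Let $\Gamma_r$ be the worst-case ratio of the optimal adaptive profit to the optimal $r$-batch profit. We prove that

$$\Gamma_1=4,\qquad \Gamma_2=3,\qquad 2+\frac2r\le\Gamma_r\le 1+\sqrt{\frac{2r}{r-1}}\quad(r\ge3).$$

Our contributions are as follows.

- **The exact value of adaptivity.** On every graph, some fixed seed set earns a quarter of the optimal adaptive profit. The proof handles dependent cascades by following an adaptive run in an independent copy of the graph.
- **An optimal two-batch algorithm.** Our algorithm RBG seeds a random third of $T$, observes the cascade, and seeds the promising members of another random third. It achieves the ratio $1/3$. With sampling, its additive loss is smaller than that stated for HATP in [1], and it uses a factor $\Omega(|T|\log n)$ fewer samples than HATP's bound.
- **Limits of batching.** No $r$-batch policy can guarantee more than $r/(2r+2)$ of the optimum, even with unlimited computation. We match this bound for every $r$ when costs are at most one. A ratio of $1/2+\delta$ requires $n^{\Omega(\delta^2)}$ batches.

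## II. Preliminaries

This section defines the problem. Table I lists the main notation.

**Table I. Frequently used notation**

| Notation | Description |
|---|---|
| $G=(V,E)$ | a graph with $n$ nodes and $m$ edges |
| $T$, $k$ | the target set and its size |
| $\Phi,\Phi'$ | the true realization and an independent copy |
| $\sigma(S)$, $\rho(S)$ | the expected spread and profit of a fixed set $S$ |
| $R_v(D,\phi)$ | the targets that reach $v$ in $G-D$ under $\phi$ |
| $\Lambda(\pi)$ | the expected profit of policy $\pi$ |
| $\mathrm{OPT}$, $\mathrm{OPT}_r$ | the optimal adaptive and $r$-batch profits |

### A. Influence Propagation and Realization

In the independent cascade model [2], each directed edge $e$ is *live* independently with probability $p(e)$. A *realization* $\phi$ is a set of live edges. Let $A_\phi(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself. The expected spread of $S$ is $\sigma(S)=\mathbb E|A_\Phi(S)|$. Each $u\in T$ has a cost $c(u)\ge0$, and the expected profit of $S\subseteq T$ is $\rho(S)=\sigma(S)-c(S)$. Throughout, $\Phi'$ is a copy of $\Phi$ that is independent of everything else.

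For $D\subseteq V$, let $R_v(D,\phi)$ be the set of targets that reach $v$ by a live path in $G-D$. This *reverse reachable (RR) set* is empty if $v\in D$, and it can only shrink as $D$ grows. Write $R_v(\phi)=R_v(\emptyset,\phi)$. The expected profit of a single seed in $G-D$ is

$$\Delta_D(u)=\sum_{v\in V}\Pr[u\in R_v(D,\Phi')]-c(u),$$

which is nonincreasing in $D$. We write $x^+=\max\{x,0\}$.

Let $S(t)$ denote a random subset that keeps each element of $S$ independently with probability $t$. Put $N_j=\sum_v\Pr[|R_v(\Phi)|=j]$ and define

$$F(t)=\mathbb E\,\rho(T(t))=\sum_{j\ge1}N_j\bigl(1-(1-t)^j\bigr)-t\,c(T),$$

$$W(t)=\sum_{j\ge2}N_j\bigl(1-(1-t)^{j-1}\bigr).$$

The function $W$ measures the overlap between the targets' cascades. We have $W(0)=0$, and $W'$ is nonincreasing and convex on $[0,1]$. Since $\sigma(T)=\sum_{j\ge1}N_j$,

$$F(t)=t\rho(T)+(1-t)W(t).\tag{1}$$

### B. Batched Target Profit Maximization

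An *$r$-batch policy* seeds at most $r$ disjoint subsets of $T$ in succession, possibly using private coins. After each batch, it observes the state of every edge whose tail is active. This is full-adoption feedback [3]. If $O$ is the random set of all seeds of $\pi$, then $\Lambda(\pi)=\mathbb E[|A_\Phi(O)|-c(O)]$.

Let $\mathrm{OPT}_r$ be the largest expected profit of an $r$-batch policy. Then $\mathrm{OPT}_1=\max_{S\subseteq T}\rho(S)$, and $\mathrm{OPT}=\mathrm{OPT}_k$ is the benchmark of [1].

**Definition 1 (Adaptivity Gap).** $\Gamma_r$ is the least number such that $\mathrm{OPT}\le\Gamma_r\,\mathrm{OPT}_r$ on every instance with $\rho(T)\ge0$.

We use the following standard property of the model [3]. All lemmas are proved in the Appendix.

**Lemma 1.** *Condition on the history of a policy up to some step, and let $A$ be the active set. The edges with tails outside $A$ are independent and have their original probabilities. Hence $R_v(A,\Phi)$ and $R_v(A,\Phi')$ have the same conditional law. Moreover, $R_v(A,\Phi)=R_v(\Phi)$ for $v\notin A$.*

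### C. Adaptive Double Greedy

The algorithm ADG of [1] examines the targets in an arbitrary order. For each inactive target, it compares the gain $\rho_{\rm f}$ from adding it to the seeds with the gain $\rho_{\rm r}$ from removing it from the remaining candidates. It seeds the target if $\rho_{\rm f}\ge\rho_{\rm r}$. Theorem 1 of [1] asserts a ratio of $1/3$. The following example shows that the ratio is at most $1/4$.

Fix an integer $M\ge8$ and let $\delta=1/M$. For $i=1,2$, join $u_i$ to $v_i$ with probability $2/M$, and join $v_i$ to $M-1$ private leaves with probability one. Then

$$\sigma(\{u_i\})=3,\qquad \sigma(\{v_i\})=M,\qquad \sigma(\{u_i,v_i\})=M+1.$$

The targets, their costs and the decisions of ADG are listed in order below. The costs sum to $2M+2$, so $\rho(T)=0$.

| Target | Cost | $\rho_{\rm f}$ | $\rho_{\rm r}$ | Decision |
|---|---|---|---|---|
| $v_1$ | $M-1$ | $1$ | $1$ | seed |
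| $u_1$ | $1$ | $0$ | $0$ | seed |
| $v_2$ | $M-1+\delta$ | $1-\delta$ | $1+\delta$ | discard |
| $u_2$ | $3-\delta$ | $\delta$ | $-\delta$ | seed |

ADG earns $1+\delta$. Seeding $u_1,u_2$ first and then each inactive $v_i$ earns

$$2+\delta+(1-2/M)(2-\delta)\ge4-4/M.$$

The ratio is at most $(M+1)/(4M-4)$, which is below $1/3$ and tends to $1/4$.

The faulty step is in the proof of Lemma 3 of [1]. It treats the optimal policy's seed set as fixed once ADG's residual graph is given, although that set depends on edges that ADG has not observed. The analyses of the sampling algorithms in [1] use the same step. We rely on none of these results.

## III. Seeding with One or a Few Batches

We first bound the gap of one batch. We then present RBG and analyze it with exact expectations (the oracle model) and with samples (the noise model).

### A. One Batch

A familiar way to obtain a nonadaptive solution is to simulate an adaptive policy and use its seeds in an independent realization [8], [9], [10]. The next lemma shows that, after these seeds are thinned, the function $W$ pays for the entire advantage of adaptivity.

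**Lemma 2.** *Let $\pi$ be any policy and $O$ its random seed set. For every $s\in(0,1)$,*

$$\Lambda(\pi)\le W(s)+\frac1s\,\mathbb E\,\rho(O(s)).$$

Here $\rho(O(s))$ evaluates the thinned set in a fresh realization. The proof splits each adoption into two shares according to the size of its RR set. One share is charged to $W$, and the other is moved to $\Phi'$. In $\Phi'$ a node can be counted repeatedly, but its RR set shrinks strictly each time, so these shares are bounded by a geometric sum.

**Theorem 1.** *For every instance and every $s\in(0,1)$,*

$$\mathrm{OPT}_1\ge s(1-s)\,\mathrm{OPT}+s^2\rho(T).$$

*In particular, $\mathrm{OPT}_1\ge\mathrm{OPT}/4$ whenever $\rho(T)\ge0$.*

*Proof.* Apply Lemma 2 to an optimal policy, multiply by $s(1-s)$, and use (1). This gives

$$s(1-s)\,\mathrm{OPT}+s^2\rho(T)\le s\,\mathbb E\,\rho(T(s))+(1-s)\,\mathbb E\,\rho(O(s)).$$

The right side is an average of profits of fixed sets, so it is at most $\mathrm{OPT}_1$. For the last claim, take $s=1/2$. ∎

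**Remark.** If $T$ is itself an optimal nonadaptive solution, letting $s\to1$ gives $\mathrm{OPT}\le2\rho(T)$. Thus adaptively pruning an optimal nonadaptive campaign can at most double its profit.

Theorem 1 does not follow from adaptive submodularity alone. Suppose that selecting any one of $k$ items reveals a hidden, uniformly random half $H$ of them. The utility $\mathbf 1[S\ne\emptyset]+|S\cap H|-|S\setminus H|$ is adaptive submodular. Every nonempty fixed set has expected utility one, yet an adaptive policy earns at least $k/2$.

### B. Random Batch Greedy under the Oracle Model

**1) Description of RBG.** Fix $r\ge2$ and set

$$\alpha=\alpha_r=\frac1{1+\sqrt{2r/(r-1)}},\qquad a=\frac{1-\alpha}2,\qquad h=\frac{\alpha}{r-1}.$$

Let $t_i=a+(i-1)h$ for $1\le i\le r$, so that $t_r=1-a$. Put $q_i=h/(1-t_i)$ for $i<r$. Note that $1/3\le\alpha<1/2$. For $r=2$, we have $\alpha=a=h=1/3$.

Seeds in the same batch cannot react to one another, so RBG discounts their shared influence. For $j\ge1$, let

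$$\mu_q(j)=\frac{1-(1-q)^j}{qj}=\frac1j\sum_{l=0}^{j-1}(1-q)^l.$$

This weight is at most one and is nonincreasing in $j$. Given a set $D$ of deleted nodes, the *score* of a target is

$$g(u)=\sum_{v\in V}\mathbb E_{\Phi'}\Bigl[\mathbf 1[u\in R_v(D,\Phi')]\;\mu_q\bigl(|R_v(D,\Phi')|\bigr)\Bigr]-c(u),\tag{2}$$

where an empty RR set contributes zero. In the oracle model, scores are available exactly.

> **Algorithm 1: RBG (random batch greedy)**
>
> 1. Give each target an independent uniform label in $(0,1]$. Let $Q_i$ be the targets with labels at most $t_i$.
> 2. Seed $Q_1$, and let $D$ be the set of activated nodes.
> 3. For $i=1,\dots,r-1$:
>    - (a) Compute the scores (2) of $T\setminus Q_i$ with $q=q_i$.
>    - (b) Let $C=Q_{i+1}\setminus Q_i$. Seed the batch $S=\{u\in C:g(u)>0\}$.
>    - (c) Add to $D$ the nodes that $S$ reaches by live paths in $G-D$. Call these nodes *credited*.
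>    - (d) With private coins, simulate a cascade in $G-D$ from the nodes of $C\setminus D$. Add the nodes it reaches to $D$.

Step (d) buys no seeds. It makes $D$ evolve as though the rejected targets had also been seeded. For $r=2$, steps (c) and (d) affect no decision, and the only feedback needed is the active set after the first batch.

**2) Approximation Guarantee.** We first relate the optimum to the profitable seeds that remain after a random batch.

**Lemma 3.** *Let $t\in(0,1)$, $Q=T(t)$ and $D=A_\Phi(Q)$. Then*

$$\mathbb E\sum_{u\in T\setminus Q}\Delta_D(u)^+\ge(1-t)\bigl(\mathrm{OPT}-W(t)\bigr).$$

Let $Y_i$ be the number of nodes credited in iteration $i$ minus the cost of that iteration's batch. To cover the noise model as well, we allow step (b) to use estimates $\hat g(u)$ computed from $D$, $Q_i$ and private coins. Define

$$e_i=q_i\,\mathbb E\sum_{u\in T\setminus Q_i}|\hat g(u)-g(u)|.$$

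In the oracle model, $e_i=0$.

**Lemma 4.** *For each iteration $i$,*

$$\mathbb E Y_i\ge F(t_{i+1})-F(t_i)+h\bigl(\mathrm{OPT}-\rho(T)-(1-t_i)W'(t_i)\bigr)-e_i.$$

The batch sizes were chosen so that the overlap terms can be absorbed by the following inequality.

**Lemma 5.** *If $f$ is continuous, nonincreasing and convex on $[0,1]$, then*

$$a\int_0^{1-a}f(t)\,dt\ \ge\ h\sum_{i=1}^{r-1}(1-t_i)f(t_i).$$

**Theorem 2.** *RBG uses $r$ batches and satisfies*

$$\Lambda(\mathrm{RBG})\ge\alpha_r\,\mathrm{OPT}+a\,\rho(T)-\sum_{i=1}^{r-1}e_i.$$

*In the oracle model, two batches therefore earn at least $(\mathrm{OPT}+\rho(T))/3$.*

*Proof.* Every credited node is truly active, is credited only once, and was not activated by the first batch. Hence $\Lambda(\mathrm{RBG})\ge F(t_1)+\sum_i\mathbb EY_i$. Summing Lemma 4 gives

$$\Lambda(\mathrm{RBG})+\sum_ie_i\ge F(1-a)+\alpha\bigl(\mathrm{OPT}-\rho(T)\bigr)-h\sum_{i=1}^{r-1}(1-t_i)W'(t_i).$$

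By (1), $F(1-a)=(1-a)\rho(T)+aW(1-a)$. Lemma 5 with $f=W'$ shows that $aW(1-a)\ge h\sum_i(1-t_i)W'(t_i)$. Finally, $1-a-\alpha=a$. ∎

### C. Random Batch Greedy under the Noise Model

We estimate scores by reverse influence sampling [22]. In each iteration, draw $\theta$ independent RR sets $R^1,\dots,R^\theta$ of $G-D$, each with a root chosen uniformly from $V$. Set

$$\hat g(u)=\frac n\theta\sum_{l=1}^{\theta}\mathbf 1[u\in R^l]\,\mu_{q_i}(|R^l|)-c(u).$$

One collection of RR sets serves all targets in the batch.

**Theorem 3.** *Suppose that $\rho(T)\ge0$. Let $0<\varepsilon\le1/2$ and $\theta=\lceil(r-1)^2n/\varepsilon\rceil$. Then*

$$\Lambda(\mathrm{RBG})\ \ge\ \alpha_r\mathrm{OPT}+a\rho(T)-\sqrt{\varepsilon k\,\sigma(T)}\ \ge\ \alpha_r\mathrm{OPT}-\frac{k+\varepsilon c(T)}2 .$$

*The expected running time is $O\bigl(r^3(n+m\sigma_{\max})/\varepsilon\bigr)$, where $\sigma_{\max}=\max_{v\in V}\sigma(\{v\})$.*

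*Proof.* Condition on $D$ and $Q_i$. For a random RR set $R$, put $X_u=\mathbf 1[u\in R]\,q_i\mu_{q_i}(|R|)$. These variables are nonnegative and sum to $1-(1-q_i)^{|R|}$. Therefore

$$\sum_u\mathbb EX_u^2\le\Pr[R\neq\emptyset]\le\sigma(T)/n.$$

Each estimate is unbiased. Bounding its mean absolute error by its standard deviation and applying Cauchy–Schwarz gives

$$q_i\sum_u\mathbb E|\hat g(u)-g(u)|\le n\sum_u\sqrt{\mathbb EX_u^2/\theta}\le\sqrt{kn\,\sigma(T)/\theta}.$$

Thus $\sum_ie_i\le\sqrt{\varepsilon k\sigma(T)}$, and Theorem 2 gives the first inequality. The second follows from $\sqrt{\varepsilon k\sigma(T)}\le(k+\varepsilon c(T)+\varepsilon\rho(T))/2$ and $a>1/4\ge\varepsilon/2$.

The time bound follows the argument of [23]. A reverse search examines an edge with head $w$ only if $w$ reaches the root, which has probability at most $\sigma_{\max}/n$. One RR set therefore takes expected time $O(1+m\sigma_{\max}/n)$. There are $(r-1)\theta$ of them, and the other steps take $O(r(n+m))$ time. ∎

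For comparison, HATP's stated additive loss exceeds $\frac23(k+\varepsilon c(T))$, with up to $k$ batches and $O(\frac{kn}{\varepsilon}\ln\frac n\varepsilon)$ RR sets [1]. With two batches, RBG uses $\lceil n/\varepsilon\rceil$ RR sets. The first bound in Theorem 3 also shows that its additive loss vanishes as $\varepsilon\to0$.

## IV. Limits of Batching

This section proves that the ratios $1/4$ and $1/3$ are optimal and gives a lower bound on every $\Gamma_r$.

### A. Rationale of the Construction

Take a loopless directed graph with positive edge weights $w$ summing to one. Its *rare-edge instance* has

$$T=V,\qquad c\equiv1,\qquad p(e)=\eta\,w(e),\qquad \eta=n^{-2}.$$

Profit is the number of active nodes that are not seeds, so $\rho(T)=0$. Live edges are rare, and a lone live edge earns a profit only if its tail is seeded strictly before its head would have been. For $\chi:V\to\mathbb N$, define

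$$\mathrm{val}(\chi)=\sum_{(u,v)\in E}w(u,v)\,\mathbf 1[\chi(u)<\chi(v)].$$

For an $r$-batch policy $\pi$, let $\chi_\pi(u)$ be the batch in which it seeds $u$ when no edge is live, or $r+1$ if it does not seed $u$.

**Lemma 6.** *In a rare-edge instance, $\mathrm{OPT}\ge\eta(1-\eta)\,\mathrm{val}(\chi)$ for every $\chi$. Every $r$-batch policy $\pi$ satisfies*

$$\Lambda(\pi)\le\eta\Bigl(\mathbb E\,\mathrm{val}(\chi_\pi)+\frac1{2n}\Bigr),$$

*where the expectation is over its private coins.*

We need a graph that has a perfect order but no good order with few levels. Such graphs are known from work on maximum acyclic subgraph [20], [21]. The Appendix gives a self-contained proof of the following version.

**Lemma 7.** *For every $n=2^L$ with $L\ge1$, there is a weighted acyclic graph on $n$ nodes such that, for all $r\ge1$ and all $\chi:V\to\{1,\dots,r+1\}$,*

$$\mathrm{val}(\chi)\le\frac r{2(r+1)}+\sqrt{\frac{\ln(r+1)}L}.$$

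### B. Theoretical Analysis

**Theorem 4.** *For every $n=2^L$ with $L\ge1$, there is an instance with unit costs, $\rho(T)=0$ and $\mathrm{OPT}>0$ on which, for all $r\ge1$,*

$$\frac{\mathrm{OPT}_r}{\mathrm{OPT}}\le\frac r{2(r+1)}+\sqrt{\frac{\ln(r+1)}{L}}+\frac1n .$$

*For $\delta>1/n$, earning $(1/2+\delta)\mathrm{OPT}$ on this instance requires $r+1\ge n^{(\delta-1/n)^2}$.*

*Proof.* Use the rare-edge instance of the graph in Lemma 7, and let $x$ be the right side of that lemma. A topological order has value one, so Lemma 6 gives

$$\frac{\mathrm{OPT}_r}{\mathrm{OPT}}\le\frac{x+1/(2n)}{1-n^{-2}}.$$

If $x+1/n\le1$, the right side is at most $x+1/n$, because $n\ge2$. Otherwise the claimed bound is trivial. A ratio of $1/2+\delta$ forces $\ln(r+1)\ge(\delta-1/n)^2L\ge(\delta-1/n)^2\ln n$. ∎

We can match this bound for every $r$ when a seed costs at most the revenue of one adoption, as with discounts and free copies.

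**Theorem 5.** *If $c(u)\le1$ for all targets, then for every $r\ge1$ there is an $r$-batch policy that earns at least $\frac r{2(r+1)}\mathrm{OPT}$ without knowing the graph.*

*Proof.* Give each node an independent uniform color in $\{1,\dots,r+1\}$. In batch $i\le r$, seed the inactive targets of color $i$. Fix a realization $\phi$. A node $v$ contributes $1-c(v)\ge0$ to the profit if seeded, $1$ if active and unseeded, and $0$ otherwise. There are three cases.

- Some $u\ne v$ lies in $R_v(\phi)$. With probability $r/(2r+2)$, the color of $u$ is smaller than that of $v$. Then $v$ becomes active before its turn and contributes $1$, the maximum possible.
- $R_v(\phi)=\{v\}$. No policy obtains more than $1-c(v)$ from $v$, and ours obtains this with probability $r/(r+1)$.
- $R_v(\phi)=\emptyset$. Every policy obtains zero from $v$.

Sum over $v$ and average over $\phi$. ∎

**Theorem 6 (Main Theorem).** *We have $\Gamma_1=4$ and $\Gamma_2=3$. For every $r\ge2$,*

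$$2+\frac2r\le\Gamma_r\le1+\sqrt{\frac{2r}{r-1}}.$$

*On instances with costs at most one, the worst-case gap is exactly $2+2/r$ for every $r\ge1$.*

*Proof.* Letting $L\to\infty$ in Theorem 4 gives the lower bound $2+2/r$, already for unit costs. Theorems 1, 2 and 5 give the upper bounds. ∎

**Remark.** The value $1/2$ is also a computational barrier. By Lemma 6, a polynomial-time policy with ratio $1/2+\delta$, using any number of batches, yields an order $\chi_\pi$ whose expected value is at least $1/2+\delta-O(1/n)$ times the best. Beating $1/2$ by a constant for maximum acyclic subgraph is Unique-Games hard [21]. (See [26] for a recent preprint proof of that conjecture.)

## V. Related Work

**Adaptivity Gaps.** For monotone submodular objectives with independent outcomes, Asadpour and Nazerzadeh [4] prove a tight gap of $e/(e-1)$ under a matroid constraint. They also show that probing costs can make the gap unbounded. Gupta et al. [9] and Bradac et al. [10] treat more general probing constraints by following a random path of the adaptive policy. Lemma 2 starts from the same device.

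For influence maximization, Peng and Chen [8] bound the gap under myopic feedback. Full-adoption feedback is studied by Chen and Peng [6] and D'Angelo et al. [7]. Most recently, de Azevedo and Hennebelle [5] place that gap between $(3+\sqrt5)/2$ and $O(\log n/\log\log n)$. They too use the fact that only one seed activates each node. Theorem 1 does not bound their gap, because it may seed half of $T$. Esfandiari et al. [25] study batching for monotone adaptive submodular objectives and use polylogarithmically many rounds.

**Submodular Maximization.** Feige et al. [11] analyze random sets for nonnegative submodular functions, and Buchbinder et al. [12] introduce double greedy. Gotovos et al. [13] and S. Tang [14] obtain the ratio $1/e$ with sequential adaptive policies, assuming that utility is nonnegative on every set and realization. Lemma 3 adapts their comparison with the union of a random set and an optimal run. Simulating rejected items, as in step (d), is a device from stochastic probing; see, for example, [16].

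**Profit Maximization.** J. Tang et al. [17] apply double greedy to nonadaptive profit maximization, and Huang et al. [1] introduce the adaptive target problem. S. Tang and Yuan [15] and Chugg and Maehara [16] give adaptive bounds that scale revenue and cost differently, and hence give no ratio for profit.

A random first batch is reminiscent of the influence-and-exploit strategies of Hartline et al. [18], which Fotakis and Siminelakis [19] extend to several pricing classes. Hartline et al. also connect the order of marketing offers to maximum acyclic subgraph, in a different model. Dividing an RR set's value equally among its members, as in (2), parallels Chen and Teng's estimator of Shapley centrality [24].

## VI. Conclusion

In target profit maximization, full adaptivity is worth exactly a factor of four over one batch and a factor of three over two batches in the worst case. A simple sampling policy attains the two-batch ratio up to an arbitrarily small additive error. No fixed number of batches guarantees half of the optimum.

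Two questions remain open. For general costs and $r\ge3$, our bounds do not meet: they give $8/3\le\Gamma_3\le1+\sqrt3$, and $2\le\lim_{r\to\infty}\Gamma_r\le1+\sqrt2$. Also, Theorem 1 is an existence result, and we do not know how to find a fixed set with ratio $1/4$ in polynomial time.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** Fix the policy's coins. Whether a given history with active set $A$ occurs is determined by the edges with tails in $A$. Conditioning on it therefore leaves all other edges independent, with their original probabilities. The set $R_v(A,\cdot)$ depends only on those other edges. Finally, no live edge goes from $A$ to $V\setminus A$, so every live path that ends outside $A$ avoids $A$. ∎

**Proof of Lemma 2.** View $\pi$ as seeding $u_1,\dots,u_\tau$ one at a time. Let $A_i$ be the active set just before $u_i$ is seeded. Fix a node $v$, and for a realization $\phi$ define

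$$Z_v(\phi)=\sum_{\substack{i\le\tau\\ u_i\in R_v(A_i,\phi)}}(1-s)^{|R_v(A_i,\phi)|-1}.$$

The seeds and the sets $A_i$ always come from the true run under $\Phi$.

*The true realization.* The event $u_i\in R_v(A_i,\Phi)$ means that $v$ is first activated at step $i$. It occurs for at most one $i$, and then $R_v(A_i,\Phi)=R_v(\Phi)$ by Lemma 1. Writing $J=|R_v(\Phi)|$, we obtain

$$\mathbf 1[v\in A_\Phi(O)]\le\mathbf 1[J\ge1]\bigl(1-(1-s)^{J-1}\bigr)+Z_v(\Phi).\tag{3}$$

*Changing the realization.* The history before step $i$ determines whether that step occurs, as well as $u_i$ and $A_i$. Applying Lemma 1 separately to each $i\le k$ gives

$$\mathbb EZ_v(\Phi)=\mathbb EZ_v(\Phi').\tag{4}$$

*The independent realization.* Fix the true run and $\Phi'$. The sets $R_v(A_i,\Phi')$ are nested and decreasing in $i$. If $u_i$ belongs to the $i$th set, it belongs to no later one, because it is active from then on. The indices that contribute to $Z_v(\Phi')$ therefore have sets of *distinct positive sizes*. There are at most $K=|O\cap R_v(\Phi')|$ such indices. Hence

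$$Z_v(\Phi')\le\sum_{j=1}^{K}(1-s)^{j-1}=\frac{1-(1-s)^K}{s}.\tag{5}$$

The numerator is the probability, over the thinning, that $O(s)$ reaches $v$ under $\Phi'$.

Now combine (3)–(5), sum over $v$, and use the independence of $O$ and $\Phi'$. This yields

$$\mathbb E|A_\Phi(O)|\le W(s)+\frac1s\,\mathbb E\,\sigma(O(s)).$$

Subtracting $\mathbb E\,c(O)=\frac1s\,\mathbb E\,c(O(s))$ completes the proof. ∎

**Proof of Lemma 3.** Let $O$ be the seed set of an optimal policy, and take $Q$ independent of $(O,\Phi)$. Fix $O$ and $\Phi$. Each node of $A_\Phi(T)\setminus A_\Phi(O)$ is reached by $Q$ with probability at least $t$. Each node of $T\setminus O$ lies in $Q$ with probability exactly $t$. Averaging gives

$$\mathbb E\bigl[|A_\Phi(O\cup Q)|-c(O\cup Q)\bigr]\ge(1-t)\,\mathrm{OPT}+t\rho(T).\tag{6}$$

The left side is the profit of a policy that first seeds $Q$ and then replays the optimal policy, buying only the seeds outside $Q$. The replay is possible because every edge that the optimal policy would have observed has an active tail.

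The first stage earns $F(t)$ in expectation. When a further seed $u$ is bought, the active set $A$ contains $D$. By Lemma 1, the conditional expected profit of that seed is $\Delta_A(u)\le\Delta_D(u)^+$. Each target is bought at most once, so the left side of (6) is at most

$$F(t)+\mathbb E\sum_{u\in T\setminus Q}\Delta_D(u)^+.$$

Substituting (1) proves the lemma. ∎

**Proof of Lemma 4.** Write $t=t_i$, $q=q_i$ and $U=T\setminus Q_i$, and let $D$ be the deleted set at the start of iteration $i$.

*The law of $D$.* Apart from the samples used for scoring, RBG reads an edge only when its tail enters $D$. It reads the true state in steps 2 and (c), and a private coin in step (d). It ignores all other feedback. Each such read is a fresh trial with the correct probability.

Thus $D$ evolves like the active set of a policy that seeds $S$ and then $C\setminus S$ in each iteration. In particular, $(Q_i,D)$ has the same law as $(Q_i,A_\Phi(Q_i))$. Given everything read so far, the true edges with tails outside $D$ remain fresh, and each $u\in U$ lies in $C$ independently with probability $q$.

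By Lemma 1, $R_v(D,\Phi')$ is distributed as the set that equals $R_v(\Phi)$ if $Q_i$ misses $R_v(\Phi)$, and is empty otherwise. For $j\ge1$, the expected number of nodes $v$ with $|R_v(D,\Phi')|=j$ is therefore $N_j(1-t)^j$. All these RR sets lie in $U$, because $Q_i\subseteq D$. Using $(1-t)(1-q)=1-t-h$, we obtain

$$\mathbb E\sum_{u\in U}\Delta_D(u)=\sum_{j\ge1} jN_j(1-t)^j-(1-t)c(T)=(1-t)F'(t),\tag{7}$$

$$q\,\mathbb E\sum_{u\in U}g(u)=\sum_{j\ge1}N_j(1-t)^j\bigl(1-(1-q)^j\bigr)-h\,c(T)=F(t+h)-F(t).\tag{8}$$

*The gain of the batch.* Let $B=\{u\in U:\hat g(u)>0\}$, so that $S=B\cap C$. Condition on everything read so far and on the estimates. A node $v$ with $R_v(D,\Phi)=R\ne\emptyset$ is credited with probability

$$1-(1-q)^{|R\cap B|}\ge q\,|R\cap B|\,\mu_q(|R|),$$

since $\mu_q$ is nonincreasing. The expected cost of the batch is $q\,c(B)$. Hence $\mathbb EY_i\ge q\,\mathbb E\sum_{u\in B}g(u)$.

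For every $u\in U$,

$$g(u)\,\mathbf 1[u\in B]\ge g(u)^+-|\hat g(u)-g(u)|.$$

Also, $g(u)\le\Delta_D(u)$ because $\mu_q\le1$. Since $x^+-x$ is nonincreasing in $x$,

$$g(u)^+\ge g(u)+\Delta_D(u)^+-\Delta_D(u).$$

Sum these inequalities over $U$ and apply (7), (8) and Lemma 3. As $q(1-t)=h$, we get

$$\mathbb EY_i\ge F(t+h)-F(t)+h\bigl(\mathrm{OPT}-W(t)-F'(t)\bigr)-e_i.$$

Finally, differentiating (1) gives $W(t)+F'(t)=\rho(T)+(1-t)W'(t)$. ∎

**Proof of Lemma 5.** For $1\le i\le r-1$, let $J_i=[t_i-h/2,\,t_i+h/2)$. These intervals partition $J=[a-h/2,\,1-a-h/2)$, which lies in $[0,1-a]$ because $h\le\alpha<2a$. On $[0,1-a]$, define

$$\nu(t)=a-\sum_{i=1}^{r-1}(1-t_i)\,\mathbf 1[t\in J_i].$$

Then $\nu\le0$ on $J$ and $\nu\ge0$ outside $J$. The definition of $\alpha$ gives $(1-\alpha)^2=2\alpha^2+2\alpha h$, so

$$\int\nu=\frac{1-\alpha^2}4-\frac{\alpha(1+h)}2=0.$$

Each $t_i$ lies in $[a,1-a]$, so $t_i(1-t_i)\ge a(1-a)$. Since $\alpha\ge1/3$,

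$$\int t\,\nu(t)\,dt=\frac{a(1-a)^2}2-h\sum_{i=1}^{r-1}t_i(1-t_i)\le a(1-a)\Bigl(\frac{1+\alpha}4-\alpha\Bigr)\le0.$$

Let $\ell$ be the affine function that agrees with $f$ at the endpoints of $J$. Its slope is nonpositive, so the last two displays give $\int\nu\ell\ge0$. By convexity, $f\le\ell$ on $J$ and $f\ge\ell$ outside $J$. Therefore $\int\nu f\ge\int\nu\ell\ge0$. It follows that

$$a\int_0^{1-a}f\ \ge\ \sum_{i=1}^{r-1}(1-t_i)\int_{J_i}f\ \ge\ h\sum_{i=1}^{r-1}(1-t_i)f(t_i),$$

where the last step is Jensen's inequality. ∎

**Proof of Lemma 6.** Profit always lies in $[0,n]$. The probability that $e$ is the only live edge is between $\eta w(e)(1-\eta)$ and $\eta w(e)$. The probability of two or more live edges is at most $\eta^2/2$.

For the first claim, visit the nodes in nondecreasing order of $\chi$ and seed each one that is still inactive. If the only live edge is $(u,v)$ and $\chi(u)<\chi(v)$, the profit is one. Sum over these disjoint events.

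For the second claim, fix the policy's coins. With no live edge, the profit is zero. Suppose that $(u,v)$ is the only live edge. The profit is one if $u$ is seeded and $v$ is not, and zero otherwise. The node $u$ can become active only by being seeded. So the batches, up to and including any batch that contains $u$, are the same as when no edge is live. A positive profit therefore requires $\chi_\pi(u)<\chi_\pi(v)$.

These realizations contribute at most $\eta\,\mathrm{val}(\chi_\pi)$. The remaining ones contribute at most $n\eta^2/2=\eta/(2n)$. Average over the coins. ∎

**Proof of Lemma 7.** Let $V=\{0,1\}^L$. Choose $l\in\{1,\dots,L\}$ uniformly, and then choose $x\in\{0,1\}^{l-1}$ uniformly. Choose $u$ and $v$ independently and uniformly among the strings with prefixes $x0$ and $x1$, respectively. Let $w(u,v)$ be the probability of the pair $(u,v)$. Every edge goes forward in lexicographic order, so the graph is acyclic.

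Fix $\chi$, let $X$ be uniform on $V$, and let $P_x$ be the law of $\chi(X)$ given that $X$ has prefix $x$. Given $(l,x)$, the pair $(\chi(u),\chi(v))$ has law $P_{x0}\otimes P_{x1}$. Under $P_x\otimes P_x$, the first color is smaller than the second with probability

$$\frac12\Bigl(1-\sum_{b=1}^{r+1}P_x(b)^2\Bigr)\le\frac r{2(r+1)}.$$

It remains to compare the two laws. We have

$$\mathrm{KL}\bigl(P_{x0}\otimes P_{x1}\,\big\|\,P_x\otimes P_x\bigr)=2\,I\bigl(\chi(X);X_l\mid X_{<l}=x\bigr).$$

By the chain rule for mutual information, the average of this quantity over $(l,x)$ is $2H(\chi(X))/L\le2\ln(r+1)/L$. Pinsker's inequality states that total variation distance is at most $\sqrt{\mathrm{KL}/2}$. By Jensen's inequality, the average total variation distance is therefore at most $\sqrt{\ln(r+1)/L}$. Adding the two bounds proves the lemma. ∎
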